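# Super-resolution with Balanced Sparse Arrays: Sensor Midpoints and the Snapshot Complexity of Coarray ESPRIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic guarantees for Coarray ESPRIT describe a sparse array by which lags it measures and how often. We ask whether it also matters *where* each lag is measured. Below the Rayleigh limit and at high SNR, this changes the exponent of the snapshot complexity. Call an array balanced of order $r$ if the midpoints of the sensor pairs producing a lag have the same moments of degree less than $r$ for every lag. Consider a cluster of $S$ sources with separation $\Delta$, a coarray of length $M$ comparable to the aperture, and $\delta=2\pi M\Delta\ll1$. We show that $O(\delta^{-(4S-4-2r)}+1)$ snapshots resolve the cluster with the total least squares solver. Least squares multiplies the first term by $1+1/(M\delta)$. The best norm-based analysis gives the exponent $4S-2$. Our bounds are tight, uniformly in the number of sensors $P$, for nested arrays ($r=1$) and for uniform and concatenated nested arrays ($r=2$). For two sources, the complexity is $\Theta(\delta^{-2})$ on a nested array and $O(1)$ once its mirror image is added. Hole-free arrays cannot exceed order 2. We construct arrays of every order with $M\geq P^2/\mathrm{polylog}\,P$, on which unmodified Coarray ESPRIT resolves arbitrarily tight clusters from a fixed number of snapshots as the noise vanishes.

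## I. Introduction

Sparse arrays such as the nested array [2] use $P$ sensors to measure $\Theta(P^2)$ correlation lags. Coarray ESPRIT averages the sample correlations belonging to each lag and applies ESPRIT to the resulting Toeplitz matrix. Sarangi, Hücümenoğlu, Rajamäki and Pal [1] proved that, on a nested array, $O(\ln P)$ snapshots give any fixed angular accuracy for a fixed number of sources separated by $\Omega(1/P^2)$. The geometry enters their bounds through $P$, the coarray length and the number of sensor pairs per lag.

The error of this method does not vanish with the noise [1], [3]. Finitely many snapshots of uncorrelated sources are slightly correlated, and lag averaging is known to distort correlated sources [9]. This saturation matters most for sources closer than the Rayleigh length $1/M$ of the coarray. How many snapshots are needed there, and can sensor placement remove the resulting resolution limit?

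The answer depends on the midpoints of the sensor pairs, which the difference coarray discards. Symmetric sparse arrays have been studied for their sum coarrays [11], and equal sums of squares have been used to find arrays with equal Cramér–Rao bounds [12]. To our knowledge, neither symmetry nor higher midpoint moments have been connected to snapshot complexity.

**Contributions:** We introduce the order of balance and prove a snapshot bound in terms of it, with constants independent of $P$ (Theorem 1). We classify hole-free arrays by their order (Lemma 2) and prove matching lower bounds for three standard geometries and every $S\ge2$ (Theorem 2). Finally, we construct sparse arrays of arbitrary order, both with weighted averaging and an order-optimal sensor count (Theorem 3) and with plain averaging (Theorem 4). The lower bounds concern Coarray ESPRIT itself. Other estimators can avoid saturation when there are few sources [10].

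*Notations:* We write $j=\sqrt{-1}$, $A^\dagger$ for the pseudoinverse, and $\mathbf 1_l$ for the $l$-th coordinate vector. Constants $c,C$, and those implied by $O,\lesssim,\asymp$, depend only on the parameters $S,B,r$ below.

## II. Background on Coarray Processing

Sensors occupy a set $\mathbb S\subseteq\{0,\dots,D\}$ of size $P$, where $D$ is the aperture. Sensor $d$ records
$$y_d(t)=\sum_{i=1}^S x_i(t)e^{j2\pi d\omega_i}+n_d(t),\qquad t=1,\dots,L.$$
Fix $S\ge2$ and $B\ge1$. We assume the following throughout.

**[A1] Sources:** The $x_i(t)\sim\mathcal{CN}(0,p_i)$ are independent, with $\sum_ip_i=1$ and $p_i\ge1/B$.

**[A2] Noise:** The $n_d(t)\sim\mathcal{CN}(0,\sigma^2)$ are independent of each other and of the sources.

**[A3] One cluster:** $\omega_i=\omega_0+\Delta\tau_i$, where $|\tau_i|\le B$ and $\min_{i\ne l}|\tau_i-\tau_l|=1$.

### A. Redundancy Averaging and Midpoints

Let $M_{ca}$ be the largest integer such that $1,\dots,M_{ca}$ are all differences of sensor positions. The array is *hole-free* if $M_{ca}=D$. We use the lags up to $M$, where $S\le M\le M_{ca}$, and put
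$$\delta=2\pi M\Delta .$$
Unless stated otherwise, $M=M_{ca}$.

**Definition 1 (Averaging scheme).** The midpoint set of lag $k$ is
$$\mathcal C_k=\{(d+d')/2:\ d,d'\in\mathbb S,\ d-d'=k\}.$$
An averaging scheme consists of real weights $\mu_k$ on $\mathcal C_k$ with $\sum_c\mu_k(c)=1$ and $\sum_c|\mu_k(c)|\le B$. *Plain averaging*, used in [1], takes $\mu_k$ uniform.

With $\widehat R$ the sample covariance matrix, set
$$\hat t_k=\sum_{c\in\mathcal C_k}\mu_k(c)\widehat R_{c+k/2,\,c-k/2},\qquad \hat t_{-k}=\overline{\hat t_k},\qquad \widehat T=[\hat t_{m-n}]_{m,n=0}^M .$$
Let $\mathcal R=\sum_{k=1}^M\sum_c\mu_k(c)^2\le B^2M$. For plain averaging, this is the redundancy coefficient of [1] without its zero-lag term.

**Definition 2 (Balance).** A scheme is *balanced of order $r$* if, for each $0\le m<r$, the moment $\sum_c\mu_k(c)c^m$ is the same for all $1\le k\le M$. An array is balanced of order $r$ if its plain averaging is.

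Every scheme is balanced of order 1. Lag zero is exempt because $\hat t_0$ does not affect the eigenvectors of $\widehat T$.

### B. Review of Existing Guarantees for Closely Spaced Sources

Resolving the sources requires an error that is a small fraction of $\Delta$. For a fixed array, the smallest singular value of the coarray manifold has order $\Delta^{S-1}$. Theorem 3 of [1], which builds on [6], therefore asks for $L\gtrsim\Delta^{-(6S-4)}$. The analysis in [5] also shows that resolution improves as $L$ grows.

Huang and Liu [7] bound the error of ESPRIT by $\Delta^{-(2S-2)}$ times the size of the perturbation. This exponent is minimax optimal when only that size is known [8]. Combined with the covariance bound of [1], it gives $L\gtrsim\Delta^{-(4S-2)}$, even when $\sigma=0$. Further progress must use the structure of the error.

The first-order formulas of [3], [4] retain this structure, but they describe the limit $L\to\infty$ with the sources fixed. They omit a second-order term which, as we show, sets the resolution of the least squares solver.

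## III. Performance Analysis of Coarray ESPRIT Below the Rayleigh Limit

### A. The Two Solvers

Let $U$ contain orthonormal eigenvectors for the $S$ largest eigenvalues of $\widehat T$, and let $U_0,U_1$ be its first and last $M$ rows. ESPRIT [13] solves
$$\Gamma U_0\Psi=\Gamma U_1,$$
where $\Gamma$ is an orthogonal projector of rank $S$.

- For *least squares* (LS), the version in [1], $\Gamma$ projects onto the range of $U_0$. We set $\iota=1$.
- For *total least squares* (TLS), it projects onto the $S$ leading left singular vectors of $[U_0,U_1]$. We set $\iota=0$.

The estimates $2\pi\hat\omega_i$ are the arguments of the eigenvalues of $\Psi$. The matching distance $\mathrm{md}$ is the largest frequency error modulo 1, minimized over labelings.

### B. Structure of the Covariance Estimation Error

Put $\hat p_{il}=\frac1L\sum_tx_i(t)\overline{x_l(t)}$ and $\phi_k(\omega)=\sum_c\mu_k(c)e^{j2\pi c\omega}$.

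**Lemma 1.** *For $1\le k\le M$,*
$$\hat t_k=\sum_i\hat p_{ii}e^{j2\pi k\omega_i}+\sum_{i<l}2\operatorname{Re}\big[\hat p_{il}\phi_k(\omega_i-\omega_l)\big]e^{j\pi k(\omega_i+\omega_l)}+\mathsf n_k,\tag{1}$$
*where $\mathsf n_k$ collects the terms containing noise.*

*Proof.* We have $(c+\frac k2)\omega_i-(c-\frac k2)\omega_l=c(\omega_i-\omega_l)+\frac k2(\omega_i+\omega_l)$. Average over $c$ and combine the terms $(i,l)$ and $(l,i)$. ∎

Each pair of sources thus creates a ghost halfway between them, as in the Wigner distribution [14]. If $\phi_k$ did not depend on $k$, the ghosts would be weak point sources inside the cluster, and would move the estimates by only $O(\Delta/\sqrt L)$. The harmful part is the variation of $\phi_k$ with $k$. Balance of order $r$ makes this variation $O((D\Delta)^r)$.

### C. Angle Estimation Error

**Theorem 1.** *There are $\delta_0,C>0$, depending only on $S,B,r$, with the following property. Let the scheme be balanced of order $r$, let $\delta\le\delta_0$, and put $\rho=\min(1,D\Delta)^r$. For $\epsilon,\gamma\in(0,1)$, we have $\mathrm{md}\le\epsilon\Delta$ with probability at least $1-\gamma$, provided*
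$$L\ge\frac{C\ln(2/\gamma)}{\epsilon^2}\left[1+\frac{\rho^2}{\delta^{4S-4}}\Big(1+\frac{\iota}{M\delta}\Big)+\frac{\mathcal R}{M}\,\frac{\sigma^2+\sigma^4}{\delta^{4S-2}}\right].\tag{2}$$

*Proof.* See Appendix A. ∎

**Roles of redundancy and balance:** The redundancy coefficient controls the last term of (2), which has the known exponent $4S-2$ and vanishes with the noise. The middle term is the saturation, and it is controlled by balance. When $D=O(M)$, each additional order of balance saves a factor $\delta^2$.

## IV. A Closer Look at the Array Geometry

### A. Hole-Free Arrays

**Lemma 2.** *(i) If a scheme is balanced of order $r$, then $|\mathcal C_k|+|\mathcal C_{k+1}|\ge r+1$ for $1\le k<M$. (ii) A hole-free array is balanced of order 2 if and only if $\mathbb S=D-\mathbb S$. No scheme using all its lags is balanced of order 3.*

*Proof.* (i) Since $\mathcal C_k\subset k/2+\mathbb Z$, the two sets are disjoint. Hence $\mu_k-\mu_{k+1}$ is nonzero and annihilates all polynomials of degree less than $r$. It therefore has at least $r+1$ atoms.

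(ii) We have $|\mathcal C_D|+|\mathcal C_{D-1}|\le3$, which excludes order 3. Symmetry gives every lag the mean midpoint $D/2$. Conversely, assume order 2. The common mean is $D/2$, because $\mathcal C_D=\{D/2\}$. Let $a_i$ and $a_i'$ indicate $i\in\mathbb S$ and $D-i\in\mathbb S$, so that $a_0=a_0'=1$. For $1\le m<D$, lag $D-m$ gives
$$\sum_{i=0}^m(i-m/2)a_ia'_{m-i}=0.$$
If $a_i=a_i'$ for all $i<m$, the inner terms cancel in pairs, leaving $a_m=a_m'$. Induction completes the proof. ∎

We compare three hole-free families under plain averaging.

- The nested array is a translate of $\{1,\dots,N_1\}\cup(N_1+1)\{1,\dots,N_2\}$, with $N_1=\lceil P/2\rceil$ and $N_2=\lfloor P/2\rfloor$. Here $M\asymp P^2$ and $r=1$.
- The uniform linear array (ULA) has $M=P-1$ and $r=2$.
- The concatenated nested array (CNA), see [11], is $\{0,\dots,N\}\cup\{0,N,\dots,M\}\cup\{M-N,\dots,M\}$ with $M=2N^2$. Here $P=4N-1$ and $r=2$.

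Define the *snapshot complexity* $L^*(\epsilon)$ as the least positive integer such that $\mathbb P(\mathrm{md}\le\epsilon\Delta)\ge3/4$ for all $L\ge L^*(\epsilon)$. It is the best threshold that a guarantee of the form (2) can have.

**Theorem 2.** *There are $\epsilon_0,\delta_0,c,C>0$ and $P_0$, depending only on $S,B$, such that the following holds for the three families above. If $P\ge P_0$, $\delta\le\delta_0$, $\sigma\le\delta^{r+1}$ and $\epsilon\le\epsilon_0$, then for every source configuration satisfying [A1]–[A3],*
$$c\,\mathcal N\le L^*(\epsilon)\le C\epsilon^{-2}\mathcal N,\qquad \mathcal N=\delta^{-(4S-4-2r)}\Big(1+\frac{\iota}{M\delta}\Big).$$

*Proof.* See Appendix B. ∎

For two sources and fixed $\epsilon$, the order of $L^*$ is as follows.

| Array | TLS | LS | Noise level covered |
|---|---|---|---|
| Nested | $(P^2\Delta)^{-2}$ | $(P^2\Delta)^{-2}\big(1+(P^4\Delta)^{-1}\big)$ | $\sigma\le c(P^2\Delta)^2$ |
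| ULA | $1$ | $1+(P^2\Delta)^{-1}$ | $\sigma\le c(P\Delta)^3$ |
| CNA | $1$ | $1+(P^4\Delta)^{-1}$ | $\sigma\le c(P^2\Delta)^3$ |

**The comparison with the ULA reverses:** The advantage of the nested array in [1] is established for $\Delta\gtrsim P^{-2}$. For $\Delta\ll P^{-2}$ and high enough SNR, the ULA has the smaller snapshot complexity with either solver.

**The value of symmetry:** With LS, the complexity of the CNA stays bounded down to $\Delta\asymp P^{-4}$. With TLS, it stays bounded as $\Delta\to0$. By Theorem 1 and Lemma 2, the latter holds for any hole-free array after its mirror image is added, which at most doubles $P$.

### B. Sparse Arrays Without a Resolution Limit

For $S\ge3$, all three families saturate with both solvers. We therefore seek higher orders of balance. Lemma 2 shows that this requires unused lags or holes.

**Theorem 3.** *Every scheme balanced of order $r$ satisfies $(r+1)\lfloor M/2\rfloor\le\binom P2$. Conversely, for $r,N\ge2$, there is such a scheme with*
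$$P\le3rN,\qquad M=rN^2\ge P^2/(9r),\qquad D=2M,\qquad \sum_c|\mu_k(c)|\le r^r.$$

*Proof.* Summing Lemma 2(i) over odd $k<M$ gives the first claim. For the second, take
$$\mathbb S=\{0,N,\dots,2M\}\cup\{iN^2-m:\ 1\le i\le r,\ 0\le m<N\}.$$
The lag $k=aN+m\le M$ is produced by the $r$ pairs $(iN^2+aN,\ iN^2-m)$. Their midpoints lie in $[0,2M]$ and are spaced by $M/r$. Give them the Lagrange weights for evaluating a polynomial at $M$, and give other pairs weight zero. Each weight has modulus at most $r^{r-1}$, and $\sum_c\mu_k(c)c^l=M^l$ for $l<r$. ∎

The sensor positions alone can also achieve balance, with no change to the algorithm. The $M$ midpoint sets of a single array must then solve a simultaneous problem of Prouhet–Tarry–Escott type [16].

**Theorem 4.** *Let $r\ge3$ and $N=2^n$ with $2n\ge r-1$. There is an array, balanced of order $r$ under plain averaging, with $M_{ca}=N^2-1$ and $P\le C_rNn^{r-1}$.*

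*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $r=2S-1$, $\delta\le\delta_0$ and $\sigma\le\delta^{2S-1}$. With either solver, $L\ge C\epsilon^{-2}\ln(2/\gamma)$ gives $\mathrm{md}\le\epsilon\Delta$ with probability at least $1-\gamma$ for the scheme of Theorem 3. The same holds for the array of Theorem 4 when also $\delta\le(M/D)^{2r}$.*

*Proof.* Enlarge $B$ to $r^r$ if necessary. The middle term of (2) is at most $2(D/M)^{2r}\delta$, and the last is $O(1)$. ∎

Theorem 4 is an existence result, and its construction does not control the aperture.

## V. Conclusion

At high SNR, the resolution of Coarray ESPRIT depends on where the lags are measured. We determined its snapshot complexity for nested, uniform and concatenated nested arrays, and showed that a nearly quadratic coarray is compatible with a complexity that stays bounded as the sources merge. We treated one cluster, and we do not claim that the noise term in (2) is sharp in $P$. It remains open whether plain averaging can reach every order with $P=O(\sqrt M)$ and $D=O(M)$.

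## Appendix A

### A. Intermediate Results

Put $s=S-1$ and $h=1/M$. Multiplying $\hat t_k$ by $e^{-j2\pi k\omega_0}$ shifts the output of either solver by $-\omega_0$. We therefore take $\omega_0=0$ and write $\hat\tau_i=\hat\omega_i/\Delta$.

View $\mathbb C^{M+1}$ as functions on the points $\xi_n=nh-\frac12$, and $\mathbb C^M$ as functions on the points halfway between these. Both carry the inner product $\langle f,g\rangle=h\sum\bar f_ng_n$, with norm $\|\cdot\|$ and adjoint $^*$. On either grid, $\mathcal P_l$ denotes the polynomials of degree at most $l$, and $\Pi_l$ projects onto $\mathcal P_l^\perp$.

Let $J_0,J_1$ keep the first and last $M$ entries, and put
$$\nabla=(J_1-J_0)/h,\qquad \|f\|_\nabla=\|f\|+\|\nabla f\|\ \ge\ \max_n|f_n|.$$
Error terms in $\mathbb C^{M+1}$ are measured in $\|\cdot\|_\nabla$, columnwise for matrices. For a sequence with $e_{-k}=\bar e_k$, put
$$\|e\|^2=h\sum_{|k|\le M}|e_k|^2,\qquad(\mathcal T(e)f)_m=h\sum_ne_{m-n}f_n .$$
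Parity refers to $\xi\mapsto-\xi$. It is reversed by $\nabla$. It is preserved by $J_0+J_1$, by $\Pi_l$, and by $\mathcal T(e)$ when $e$ is real.

**Lemma 3.** $\|\mathcal T(e)f\|\le\sqrt2\|e\|\|f\|$ *and* $\|\mathcal T(e)f\|_\nabla\le5\|e\|\|f\|_\nabla$.

*Proof.* Cauchy–Schwarz bounds each entry of $\mathcal T(e)f$ by $\|e\|\|f\|$. Summation by parts gives
$$(\nabla\mathcal T(e)f)_m=e_{m+1}f_0-e_{m-M}f_M+h\sum_{n<M}e_{m-n}(\nabla f)_n.$$
Each of the three terms has norm at most $\|e\|\|f\|_\nabla$. ∎

Let $v=\max_{i,l}|\hat p_{il}-\mathbb E\hat p_{il}|$, and set $\mathsf n_0=0$.

**Lemma 4.** *If $L\ge\ln(2/\gamma)$, then with probability at least $1-\gamma$,*
$$v^2\lesssim\frac{\ln(2/\gamma)}L,\qquad\|\mathsf n\|^2\lesssim\frac{\ln(2/\gamma)}L\,\frac{\mathcal R}M(\sigma^2+\sigma^4).$$

*Proof.* Each of $\hat p_{il}-\mathbb E\hat p_{il}$ and $\mathsf n_k$ is an average of $L$ i.i.d. centered Gaussian quadratic forms. Their single-snapshot variances are $p_ip_l$ and $(2\sigma^2+\sigma^4)\sum_c\mu_k(c)^2$. The latter holds because distinct pairs with the same nonzero lag contribute uncorrelated noise terms.

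Take $q=2+\ln(2/\gamma)\lesssim L$. By the Hanson–Wright inequality [17], the $L^q$ norm of each average is $O(\sqrt{q/L})$ times the single-snapshot standard deviation. Apply Minkowski's inequality in $L^{q/2}$ to the sums of squares, and then Markov's inequality. ∎

Call $(p,\tau)$ *admissible* if $\frac1{2B}\le p_i\le2$, $|\tau_i|\le2B$, and the $\tau_i$ are at least $\frac12$ apart. This set is compact. Write $t_k(p,\tau)=\sum_ip_ie^{j\delta\tau_ikh}$.

**Lemma 5.** *If $v\le c$ and $\delta\le1$, there is an admissible $(p',\tau')=(p,\tau)+O(v)$ such that $e_k=\hat t_k-t_k(p',\tau')$ satisfies, for $1\le k\le M$,*
$$e_k=\sum_{i<l}2\operatorname{Re}\big[\hat p_{il}(\phi_k-\phi_1)(\omega_i-\omega_l)\big]e^{j\delta kh(\tau_i+\tau_l)/2}+O(v\delta^{2s+2})+\mathsf n_k.\tag{3}$$

*Proof.* Let $\nu$ have mass $p_i$ at $\tau_i$. With $\phi_k$ replaced by $\phi_1$, the noiseless part of (1) is $\int e^{j\delta\tau kh}d\hat\nu(\tau)$. Here $\hat\nu$ is a real measure on $[-B,B]$, independent of $k$, within $O(v)$ of $\nu$ in total variation.

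The map from $(p,\tau)$ to the moments of degree $0,\dots,2S-1$ has a nonsingular confluent Vandermonde Jacobian. By the inverse function theorem and compactness, some $(p',\tau')=(p,\tau)+O(v)$ defines a measure $\nu'$ sharing these moments with $\hat\nu$.

The remainder of $\tau\mapsto e^{j\delta\tau kh}$ after its Taylor polynomial of degree $2S-1$ has $C^1$ norm $O(\delta^{2S})$ on $[-2B,2B]$. Its integral against $(\hat\nu-\nu)+(\nu-\nu')$ is therefore $O(v\delta^{2S})$. ∎

Since $\hat t_0$ is irrelevant, we set $e_0=0$.

### B. A Parity-Sensitive Perturbation Bound

Fix an admissible $(p,\tau)$. We use a basis adapted to the known grading of the eigenvalues of a cluster [15]. Let $\pi_0,\dots,\pi_s$ be the orthonormal polynomials for the masses $p_i$ at $\tau_i$, with leading coefficients $1/g_l>0$. By compactness, $g_l\asymp1$.

The matrix $Q_{il}=(-j)^l\sqrt{p_i}\,\pi_l(\tau_i)$ is unitary. The matrix $Z=Q^H\operatorname{diag}(\tau)Q$ is Hermitian and tridiagonal, with $Z_{s,s-1}=jg_s/g_{s-1}$. Define $\Sigma$ and $F$ by
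$$\Sigma=\operatorname{diag}(1,\delta,\dots,\delta^s),\qquad F\Sigma=\big[\sqrt{p_i}\,e^{j\delta\tau_i\xi}\big]_{i=1}^S\,Q .$$
Then $\mathcal T(t(p,\tau))=F\Sigma^2F^*$. Taylor expansion and orthogonality give
$$F=F^\circ+O(\delta),\qquad F^\circ=[g_l\xi^l/l!]_{l=0}^s.$$

Put $J=(1-\alpha)J_0+\alpha J_1$, with $\alpha=0$ for LS and $\alpha=\frac12$ for TLS. The singular values of $F^\circ$, $J_0F^\circ$ and $JF^\circ$ are $\asymp1$. Indeed, their Gram matrices are nonsingular for each $M\ge S$ and have nonsingular limits as $M\to\infty$. Let $u_l^*$ and $\tilde u_l^*$ be the rows of $(F^\circ)^\dagger$ and $(JF^\circ)^\dagger$.

Finally, with $z_i=e^{jh\delta\tau_i}$, put
$$\zeta_i=\frac{z_i-1}{h\delta(1-\alpha+\alpha z_i)},\qquad K_0=Q^H\operatorname{diag}(\zeta)Q,\qquad\chi(\lambda)=\frac1{h\delta}\arg\frac{1+(1-\alpha)h\delta\lambda}{1-\alpha h\delta\lambda}.$$
Then $\nabla F\Sigma=\delta JF\Sigma K_0$, $K_0=jZ+O(\delta)$ and $\chi(\zeta_i)=\tau_i$. On bounded sets, $\chi$ is within $O(\delta)$ of $\operatorname{Im}\lambda$ in $C^1$ norm.

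**Lemma 6.** *Let $\eta,\delta\le c$, and suppose that*
$$\|\operatorname{Re}e\|\le\eta\delta^{2s},\qquad\|\operatorname{Im}e\|\le\eta\delta^{2s+1}.$$
*Put $E'=\delta^{-2s}\mathcal T(\operatorname{Re}e)$ and $Y_l=\Pi_sE'u_l$. ESPRIT applied to $\mathcal T(t(p,\tau)+e)$ returns $\hat\tau_i=\chi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of a matrix $K_0+W$ with the following properties.*

*(a) $W=-b\mathbf 1_s\mathbf 1_s^\top+O(\eta)$, where $0\le b\lesssim\iota(h/\delta)\delta^{-4s}\|e\|^2$.*

*(b) For LS, $\sqrt{b\delta/h}\ge c\|Y_s\|-C\eta(\eta+\delta)$.*

*(c) $\operatorname{tr}[W(Z-Z_{ss}I)]=j\dfrac{g_s}{g_{s-1}}\big(\langle\tilde u_{s-1},\nabla Y_s\rangle-\langle\tilde u_s,\nabla Y_{s-1}\rangle\big)+O(\eta(\eta+\delta+h))$.*

*Proof.* **Step 1: the subspace.** Let $E=\mathcal T(e)$ and $G=F^*F$. The $S$-th eigenvalue of $F\Sigma^2F^*$ is $\gtrsim\delta^{2s}$. By Lemma 3 and the Davis–Kahan theorem, the leading eigenspace has a basis $\widehat F=F+X$ with $F^*X=0$ and $\|X\|\lesssim\eta$.

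Write $(F\Sigma^2F^*+E)\widehat F=\widehat F\Lambda$. Applying $F^\dagger$ gives $\Lambda=\Sigma^2G+F^\dagger E\widehat F$, and hence
$$X\Sigma^2=(I-\widehat FF^\dagger)E\widehat FG^{-1}.\tag{4}$$
The two bounds of Lemma 3 give $\|X\|_\nabla\lesssim\eta(1+\|X\|_\nabla)$, so $X=O(\eta)$. Returning to (4), the columns of $X$ satisfy
$$\|X_l\|_\nabla\lesssim\delta^{-2l}\|e\|,\qquad X_l=\delta^{2(s-l)}\big(Y_l+O(\eta(\eta+\delta))\big).\tag{5}$$

**Step 2: parity.** Let $y=X_s$. Then $\widehat F=F^\circ+y\mathbf 1_s^\top+O(\delta)$, and the last column of (4) reads
$$y=(\Pi_s-yu_s^*)E'(u_s+\|u_s\|^2y)+O(\eta\delta).$$
Split $y=y_++y_-$, where $y_+$ has the parity $(-1)^s$ of $u_s$ and $y_-$ has the other parity. Taking the latter component gives $\|y_-\|_\nabla\lesssim\eta\|y_-\|_\nabla+\eta\delta$. Thus $y_-=O(\eta\delta)$. In particular $\widehat F=\widetilde F+O(\delta)$, where column $l$ of $\widetilde F=F^\circ+y_+\mathbf 1_s^\top$ has parity $(-1)^l$.

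**Step 3: the ESPRIT matrix.** Regard $\Gamma$ and $V=(\Gamma J\widehat F)^\dagger$ as functions of $\widehat F$. For TLS, $\Gamma$ is the leading spectral projector of
$$J_0\widehat F\widehat F^\dagger J_0^*+J_1\widehat F\widehat F^\dagger J_1^*.$$
At $F^\circ$, this operator has range $\mathcal P_s$ and spectral gap $\asymp1$. For LS too, $\Gamma$ projects onto $\mathcal P_s$ at $F^\circ$. In both cases $V$ is therefore $O(1)$-Lipschitz near $F^\circ$, and $V=(JF^\circ)^\dagger+O(\eta+\delta)$.

Put $\Upsilon=V\nabla\widehat F$. Then $VJ\widehat F=I$ and $\Gamma\nabla\widehat F=\Gamma J\widehat F\Upsilon$. Hence $\Psi$ is similar to
$$(I-\alpha h\Upsilon)^{-1}(I+(1-\alpha)h\Upsilon).$$
For TLS the inverse exists, because (a) will show that the eigenvalues of $\Upsilon$ are $O(\delta)$.

Define $K_0+W=\delta^{-1}\Sigma^{-1}\Upsilon\Sigma$. We obtain a graded form of the residual identity used in [7]:
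$$W=\Sigma^{-1}V\big(\delta^{-1}\nabla X\Sigma-JX\Sigma K_0\big).\tag{6}$$
By (5) and Step 2, the bracket is $\delta^{s-1}\nabla y_+\mathbf 1_s^\top+O(\eta\delta^s)$. Consequently
$$W_{lm}=O(\eta\delta^{s-l})\quad(m<s),\qquad W_{ls}=O(\eta\delta^{s-1-l}).\tag{7}$$
Only the corner entry can exceed $O(\eta)$. With $\widetilde V$ the value of $V$ at $\widetilde F$,
$$W_{ss}=\delta^{-1}\mathbf 1_s^\top\widetilde V\nabla y_++O(\eta).$$

**Step 4: the corner.** For TLS, the projector $\Gamma$ at $\widetilde F$ commutes with reflection. The last row of $\widetilde V$ thus has parity $(-1)^s$ and annihilates $\nabla y_+$. This proves (a) with $b=0$.

For LS, that row is $w^*/\|w\|^2$, where $\|w\|\asymp1$ and
$$w=\Pi_{s-1}J_0\widetilde F\mathbf 1_s=\tfrac12\Pi_{s-1}(J_0+J_1)\widetilde F\mathbf 1_s-\tfrac h2\Pi_{s-1}\nabla y_+ .$$
The first term is orthogonal to $\nabla y_+$ by parity. Thus (a) holds with
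$$b=\frac h{2\delta}\,\frac{\|\Pi_{s-1}\nabla y_+\|^2}{\|w\|^2},$$
whose upper bound follows from (5).

For (b), choose $f\in\mathcal P_s$ such that $y_+-f$ vanishes at $\xi_0$ and $\nabla(y_+-f)=\Pi_{s-1}\nabla y_+$. Summation gives $\|\Pi_sy_+\|\le\sqrt2\|\Pi_{s-1}\nabla y_+\|$. Now use $y_+=Y_s+O(\eta(\eta+\delta))$.

**Step 5: the trace.** The matrix $Z-Z_{ss}I$ is tridiagonal with zero corner entry. By (7), the trace in (c) is
$$j(g_s/g_{s-1})(W_{s-1,s}-W_{s,s-1})+O(\eta\delta).$$
By (5) and (6), up to $O(\eta(\eta+\delta))$,
$$W_{s-1,s}=\langle\tilde u_{s-1},\nabla Y_s\rangle,\qquad W_{s,s-1}=\langle\tilde u_s,\nabla Y_{s-1}\rangle-(K_0)_{s,s-1}\langle\tilde u_s,JY_s\rangle .$$
The polynomials $\tilde u_s$ and $u_s$ have coefficients within $O(h)$ of each other. Hence $\langle\tilde u_s,JY_s\rangle=\langle u_s,Y_s\rangle+O(h\eta)=O(h\eta)$, which proves (c). ∎

The matrix $K_0$ is normal and its eigenvalues are $\gtrsim1$ apart. When $\|W\|\le c$, first-order eigenvalue perturbation therefore gives
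$$\hat\tau_i-\tau_i=\operatorname{Im}(QWQ^H)_{ii}+O(\|W\|^2+\delta\|W\|).\tag{8}$$

### C. Proof of Theorem 1

Balance and Taylor's theorem give $|(\phi_k-\phi_1)(\omega_i-\omega_l)|\lesssim\rho$. The coefficients in the sum in (3) are real, and its exponentials are $1+O(\delta)$. Therefore
$$\|\operatorname{Re}e\|\lesssim v\rho+v\delta^{2s+2}+\|\mathsf n\|,\qquad\|\operatorname{Im}e\|\lesssim v\rho\delta+v\delta^{2s+2}+\|\mathsf n\|.$$
Apply Lemma 6 to $(p',\tau')$ with
$$\eta=C\big(v\rho\delta^{-2s}+v\delta+\|\mathsf n\|\delta^{-2s-1}\big).$$
It gives $b\lesssim\iota(h/\delta)v^2\rho^2\delta^{-4s}+\eta^2$. On the event of Lemma 4, a large enough constant in (2) makes $v$, $\eta$ and $b$ smaller than any prescribed constant multiple of $\epsilon$. This also verifies the smallness hypotheses of Lemmas 5 and 6. By (8), $\mathrm{md}/\Delta\lesssim v+\eta+b$. ∎

## Appendix B: Proof of Theorem 2

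The upper bound follows from Theorem 1, since $\rho\le\delta^r$. For the lower bound, it suffices to find $L\gtrsim\mathcal N$ at which $\mathrm{md}>\epsilon_0\Delta$ with probability at least $3/4$.

### A. The Midpoint Profile

Put $m_{\pm k}=M^{-r}\sum_cc^r(\mu_k(c)-\mu_1(c))$ and $m_0=0$. As $P\to\infty$, in the sequence norm,
$$m_k=\beta|kh|+q(kh)+o(1),\tag{9}$$
where $\beta\neq0$ and $q$ is an even polynomial of degree at most $r$ with bounded coefficients. We check this for each family.

- In the nested array, all but $O(P)$ lags have a single midpoint, at $k/2+O(P)$. So $\beta=\frac12$.
- In the ULA, the midpoints have mean $M/2$ and variance $((P-k)^2-1)/12$. So $\beta=-\frac16$.
- In the CNA, all but $O(P)$ lags have two midpoints, at $M/2\pm((M-k)/2+O(P))$. So $\beta=-\frac12$.

The exceptional lags contribute $O(P^{-1/2})$ to the norm, because $|m_k|\le1$.

Taylor expansion of (3), using $r\le2s$, gives
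$$e=\Theta\delta^rm+O(v\delta^{r+1})+\mathsf n,\qquad\Theta=\frac2{r!}\sum_{i<l}(\tau_i-\tau_l)^r\operatorname{Re}(j^r\hat p_{il}).$$
The variable $\Theta$ averages $L$ i.i.d. centered variables with variance $\asymp1$ and third absolute moment $O(1)$. Let $L$ exceed a large constant. By the Berry–Esseen theorem and Lemma 4, with probability at least $3/4$,
$$|\Theta|\asymp L^{-1/2},\qquad v\lesssim L^{-1/2},\qquad\|\mathsf n\|\lesssim\delta^{r+1}L^{-1/2}.$$

Work on this event, and put $\eta=C\delta^{r-2s}L^{-1/2}$. Whenever $\eta$ is small, Lemma 6 applies to $(p',\tau')$, and
$$\delta^{-2s}\operatorname{Re}e=\theta m+O(\eta\delta),\qquad|\theta|\asymp\eta,\qquad\tau'=\tau+O(\eta\delta^{2s-r}).\tag{10}$$
Below, $o(\eta)$ means $\eta$ times a quantity tending uniformly to zero as $\eta,\delta,1/P\to0$.

### B. The Perturbed Subspace

Let $\ell_n$ be the Legendre polynomial on $[-\frac12,\frac12]$ with leading coefficient $1/n!$. Then $\ell_n(\frac12)=n!/(2n)!$. For $l\in\{s-1,s\}$, both $u_l$ and $\tilde u_l$ tend to $\ell_l/(g_l\|\ell_l\|^2)$ as $M\to\infty$.

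The function $\int|\xi-\xi'|\ell_l(\xi')d\xi'$ has parity $(-1)^l$ and second derivative $2\ell_l$. It therefore equals $2\ell_{l+2}$ modulo $\mathcal P_l$. Its Riemann sums and their difference quotients converge uniformly. By (9), (10) and Lemma 3,
$$Y_l=\frac{2\beta\theta}{g_l\|\ell_l\|^2}\,\ell_{l+2}+o(\eta),\tag{11}$$
provided $\Pi_s\mathcal T(q)u_l=0$.

The polynomial $\mathcal T(q)u_l$ has degree at most $r$ and parity $(-1)^l$. If $r<2s$, then $r\le s$, and (11) holds for both values of $l$. In the remaining case $r=2$, $s=1$, it holds for $l=s$ by parity.

### C. Two Cases

**Case I (LS and $h/\delta\ge R$, for a large constant $R$).** Take
$$L=\lceil R^{-1/2}\delta^{2r-4s}h/\delta\rceil.$$
Then $L\ge\sqrt R$ and $\eta^2\asymp\sqrt R\,\delta/h\le R^{-1/2}$. By (11) and Lemma 6(b), $b\gtrsim\sqrt R$. These implied constants do not depend on $R$.

We have $K_0+W=jZ-b\mathbf 1_s\mathbf 1_s^\top+O(\eta+\delta)$. The eigenvalues of the leading $s\times s$ block of $Z$ are the zeros of $\pi_s$. Diagonalize that block unitarily, multiply the last row by $\sqrt b$, and divide the last column by $\sqrt b$.

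The last Gershgorin disc has center $-b+O(1)$ and radius $O(\sqrt b)$, so it is disjoint from the others. Hence some estimate $\hat\tau_i$ lies within $O(\eta+\delta+b^{-1/2})$ of a zero of $\pi_s$.

These zeros strictly interlace the $\tau_i'$. By compactness, they are at distance $\gtrsim1$ from every $\tau_i'$. Fix $R$ large enough. Then (10) gives $\mathrm{md}\gtrsim\Delta$, while $L\asymp\mathcal N$.

**Case II (TLS, or $h/\delta<R$).** Now $\mathcal N\asymp\delta^{2r-4s}$. If $r=2s$, the bound $L^*\ge1$ suffices.

Otherwise take $L=\lceil R'\delta^{2r-4s}\rceil$, with a constant $R'$ much larger than $R$. Then $\eta\asymp R'^{-1/2}$ and $b\le CR\eta^2\le\eta$. Combining (8), Lemma 6(c) and (11) yields
$$\sum_i(\tau_i'-Z_{ss})(\hat\tau_i-\tau_i')=\frac{2\beta\theta\,\big(\langle\ell_{s-1},\ell_{s+2}'\rangle-\langle\ell_s,\ell_{s+1}'\rangle\big)}{g_{s-1}^2\|\ell_{s-1}\|^2\|\ell_s\|^2}+o(\eta).$$
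By integration by parts and orthogonality, the difference of inner products is
$$2\big(\ell_{s-1}\ell_{s+2}-\ell_s\ell_{s+1}\big)(\tfrac12)=-\frac8{2s+3}\,\ell_s(\tfrac12)\ell_{s+1}(\tfrac12)\ne0 .$$
Thus $\max_i|\hat\tau_i-\tau_i'|\gtrsim\eta$, whereas $\tau'-\tau=O(\eta\delta)$. All errors are $O(\eta)$, so this labeling attains the matching distance. Hence $\mathrm{md}\gtrsim R'^{-1/2}\Delta$.

Choosing $\epsilon_0$ below the constants obtained in the two cases completes the proof. ∎

## Appendix C: Proof of Theorem 4

We use the following theorem of Kamke [18].

*For each $r\ge3$ there are positive integers $\kappa,A$, a number $\alpha_1>0$, and numbers $0<\alpha_m<\beta_m$ for $2\le m<r$, with the following property. Suppose that $v_1,\dots,v_{r-1}$ are integers divisible by $A$, with $v_1>\alpha_1$ and $\alpha_mv_1^m<v_m<\beta_mv_1^m$ for $2\le m<r$. Then there are $\kappa$ nonnegative integers whose $m$-th powers sum to $v_m$ for all $1\le m<r$.*

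Padding with zeros, we may assume that $2^rA$ divides $\kappa$.

Work in $\mathbb Q[z]/(z^r)$, and call $v_m$ the $m$-th moment of $\sum v_mz^m/m!$. The elements with $2^mv_m\in\mathbb Z$ for all $m$ form a subring $\mathcal A$, which contains $e^{cz}$ for $c\in\frac12\mathbb Z$. For a finite block $\mathbb B\subset\mathbb Z$, put
$$G_k(\mathbb B)=\sum_{d,d'\in\mathbb B,\ d-d'=k}e^{(d+d')z/2}.$$
Translating $\mathbb B$ by $x$ multiplies $G_k(\mathbb B)$ by $e^{xz}$. It suffices to build an array for which $G_1,\dots,G_{N^2-1}$ are positive multiples of one nonzero element, and in which lag $N^2$ is missing.

**Step 1: formal balancing.** Write $0\le k<N^2$ in binary digits $k_0,\dots,k_{2n-1}$, and put
$$d(k)=\sum_{i\ge n}2^ik_i,\qquad d'(k)=-\sum_{i<n}2^ik_i,\qquad c(k)=\frac{d(k)+d'(k)}2 .$$
For each set $I$ of $r-1$ digit positions and each pattern $a\in\{0,1\}^I$, form the block
$$\mathbb B_{I,a}=\{d(k),\,d'(k):\ k|_I=a\}.$$
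It has at most $2N$ points and diameter less than $N^2$. There are $t=\binom{2n}{r-1}$ choices of $I$.

Call $k$ *regular* if $k>N$ and $N\nmid k$. The only pair in such a block that can produce a regular lag $k$ is $(d(k),d'(k))$. Thus $G_k(\mathbb B_{I,a})=e^{c(k)z}$ if $k|_I=a$, and it is zero otherwise. Moreover,
$$e^{-c(k)z}=\prod_i\big(1+k_i(e^{\pm2^{i-1}z}-1)\big),$$
with the plus sign for $i<n$. Monomials involving $r$ or more digits vanish modulo $z^r$. Grouping the remaining monomials, we can write
$$e^{-c(k)z}=1+\sum_I\psi_I(k|_I),$$
where each $\psi_I(a)\in\mathcal A$ has constant term zero.

Give $\mathbb B_{I,a}$ the multiplier $\varphi=1+t\psi_I(a)$. Then $\Xi_k=\sum_{\mathbb B}\varphi_{\mathbb B}G_k(\mathbb B)$ equals $t$ for every regular $k$.

For each of the $2N-2$ irregular lags $k\ge1$, add the block $\{0,k\}$ with multiplier $e^{-kz/2}(1+\Xi_k(0)-\Xi_k)$. This changes the sum for lag $k$ to $1+\Xi_k(0)>0$ and affects no other positive lag. All multipliers now lie in $\mathcal A$ and have constant term 1, and
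$$\sum_{\mathbb B}\varphi_{\mathbb B}G_k(\mathbb B)\ \text{ is a positive constant for each }1\le k<N^2.\tag{12}$$

**Step 2: replacing multipliers by translates.** Choose $\Phi$ with constant term 1 such that $\kappa\Phi$ has rational moments $v_1=1$ and $v_m\in(\alpha_m,\beta_m)$. Let $H$ be a large multiple of the denominators of the moments of $\Phi$.

The moments of $\kappa\varphi_{\mathbb B}(z)\Phi(Hz)$ are then integers divisible by $A$. Divided by $H^m$, the $m$-th one tends to $v_m$ as $H\to\infty$. There are finitely many blocks, so one value of $H$ satisfies Kamke's conditions for all of them. We obtain multisets $\mathbb X_{\mathbb B}$ of $\kappa$ integers with
$$\sum_{x\in\mathbb X_{\mathbb B}}e^{xz}=\kappa\varphi_{\mathbb B}(z)\Phi(Hz).$$
List all translates $\mathbb B+x$, $x\in\mathbb X_{\mathbb B}$, with multiplicity, as $\mathbb B_1,\dots,\mathbb B_T$. By (12), each $\sum_iG_k(\mathbb B_i)$ is a positive multiple of $\Phi(Hz)$.

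**Step 3: separating the blocks.** The $r^2$-element subsets of $\{1,\dots,H'\}$ have only $O_r(H'^{\,r(r-1)/2})$ distinct vectors of power sums of degrees less than $r$. As $H'\to\infty$, arbitrarily many subsets therefore share one vector.

By the sunflower lemma [19], a sufficiently large family of $r^2$-element sets contains $T$ members whose pairwise intersections all coincide. Removing this common intersection leaves disjoint nonempty sets $\mathbb Y_1,\dots,\mathbb Y_T$. They have equal size at most $r^2$ and equal power sums of degrees less than $r$.

Take $\mathbb S=\bigcup_i(\mathbb B_i+g\mathbb Y_i)$, with the integer $g$ so large that distinct translates are more than $N^2$ apart. Lag $N^2$ is then missing. For $1\le k<N^2$,
$$G_k(\mathbb S)=\Big(\sum_{y\in\mathbb Y_1}e^{gyz}\Big)\sum_iG_k(\mathbb B_i),$$
which is a positive multiple of an element independent of $k$. Hence $\mathbb S$ is balanced of order $r$, with $M_{ca}=N^2-1$. Finally,
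$$P\le r^2\kappa\,(2^rt+4)N\le C_rNn^{r-1}.\qquad∎$$
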